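# Four Plug-ins Are Necessary and Sufficient: The Exact Cost of Simultaneous Debiasing without Influence Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

An automated estimator of a target parameter should need only the ability to evaluate that target at fitted distributions. Kernel debiased plug-in estimation aims to be efficient for all smooth targets with one such evaluation. We determine how many are needed. For $s$-Hölder densities in dimension $d$ with $s>d/4$, we find the exact convergence exponent attainable with any given number of evaluations. The root-$n$ thresholds for one, two, three and four evaluations are $s=d$, $d/3$, $d/3$ and $d/4$. The lower bounds allow adaptive evaluations and arbitrary post-processing, and they are witnessed by one fixed density and one fixed quartic target. The optimal rules use distributions that do not depend on the target. We also find the exact exponent for weighted averages of arbitrarily many plug-ins, under every restriction on the numbers of positive and negative weights. Below $d/3$, root-$n$ estimation of all smooth targets requires two weights of each sign. This excludes the ordinary jackknife, bootstrap bias correction, and forward-difference correction of a single fit.

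## 1 Introduction

Efficient estimation of a target parameter $\psi(P)$ in a nonparametric model usually starts with a derivation. The analyst finds the influence function (IF) of $\psi$, uses it to remove the bias of a fitted distribution, and repeats both steps for each new target. Cho et al. (2024) proposed *kernel debiased plug-in estimation* (KDPE) to eliminate this work. Their aim is a single distribution, fitted without reference to any target, at which every smooth $\psi$ can simply be evaluated.

The jackknife, the bootstrap and numerical differentiation also access $\psi$ only through its values, although they use more of them. This raises a question about all such methods at once. What accuracy can a procedure guarantee for every smooth target if it can only evaluate the target, and how does the answer depend on the evaluations it is allowed?

We answer this question for densities of Hölder smoothness $s$ in $d$ continuous variables. The usual $o(n^{-1/4})$ nuisance condition of targeted maximum likelihood (van der Laan and Rubin, 2006) and double machine learning (Chernozhukov et al., 2018) corresponds to $s>d/2$. When $s<d/4$, even $\int p^2$ cannot be estimated at the root-$n$ rate over a Hölder ball (Bickel and Ritov, 1988; Birgé and Massart, 1995). We therefore consider the whole range $\alpha:=s/d>1/4$.

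**Contributions.** We prove that the best rate is $n^{-\rho+o(1)}$, where $\rho$ is the smaller of $1/2$ and the entry in Table 1.

| Number of evaluations | Restriction on weights, with any number of plug-ins | Exponent | Root-$n$ threshold |
|---|---|---|---|
| 1 | nonnegative | $\rho_1=\dfrac{\alpha}{1+\alpha}$ | $s=d$ |
| 2 | one positive weight | $\rho_2=\dfrac{2\alpha}{1+\alpha}$ | $s=d/3$ |
| 3 | one negative weight | $\rho_3=\dfrac{\alpha(3+\alpha)}{(1+\alpha)(1+2\alpha)}$ | $s=d/3$ |
| 4 or more | two or more of each sign allowed | $1/2$ | $s=d/4$ |
| | bounded total variation | $\rho_b=\alpha$ | $s=d/2$ |

*Table 1. The two classes of procedures in each of the first four rows have the same exponent.*

The table has three main consequences.

1. Four is the smallest number of evaluations that gives efficiency for all smooth targets throughout $s>d/4$. This remains true if evaluations are chosen adaptively and combined nonlinearly.
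2. For weighted averages, the obstruction lies in the signs. Arbitrarily many positive weights together with one negative weight achieve no better exponent than three evaluations.
3. Two target-independent distributions already give efficiency for all smooth targets when $s>d/3$, which is beyond the usual first-order condition.

Section 2 defines the problem. Section 3 gives the optimal rules and states the theorems, and Section 4 discusses their scope. Complete proofs are in the appendices.

### 1.1 Related Works

Undersmoothing can make one fit accurate for many targets (Goldstein and Messer, 1992; van der Laan et al., 2023). The closest earlier impossibility result is due to Bickel and Ritov (2003). They show that a rate-optimal density estimator cannot also be root-$n$ accurate uniformly over bounded linear functionals. Our lower bounds place no accuracy requirement on the fitted densities, and they allow several fits.

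Carone et al. (2019) and Jordan et al. (2022) compute the first-order correction by finite differences. Higher-order corrections reach $s>d/4$ by using derivatives of the target (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins et al., 2008). Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) develop such corrections for general smooth functionals. Koltchinskii and Li also describe estimation as a choice of data-dependent evaluation points, but their lower bounds do not limit access to the functional. For the particular target $\int p^2$, a tailored two-term jackknife is efficient when $s>d/4$ (Cattaneo and Jansson, 2022). Our results show that no two-term rule does this for every smooth target.

The converses and the optimal two- and three-evaluation rules are, to our knowledge, new. The other upper bounds adapt classical ideas: undersmoothing, second-order Taylor estimation and jackknife extrapolation. The two-evaluation rule balances the own-observation and nonlinearity biases studied by Newey and Robins (2018). The three-evaluation rule combines extrapolation in added noise (Cook and Stefanski, 1994) with Gaussian smoothing as used in derivative-free optimization (Nesterov and Spokoiny, 2017). The converses use Gaussian priors as in information-based complexity (Traub et al., 1988) and an information inequality in the style of Russo and Zou (2016).

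## 2 Problem Setup and Preliminaries

Let $O_1,\dots,O_n$ be i.i.d. from $P$ on $\mathcal O=[0,1]^d\times\mathcal Z$, where $d\ge1$ and $\mathcal Z$ is finite. Densities, integrals and norms refer to the uniform probability measure. Fix $K\ge2$, and let $\mathcal D$ be the set of densities $q$ with
$$1/K<\operatorname{ess\,inf}q\le\operatorname{ess\,sup}q<K.$$
The true density $p$ belongs to $\mathcal M_s$, the members of $\mathcal D$ with finite $s$-Hölder norm in the continuous coordinates.

**Notation.** We write $\mathbb P_n$ for the empirical measure, $\mu f=\int f\,d\mu$, and $|\cdot|$ for the Euclidean norm. Constants $C$ do not depend on $n$. The symbol $\tilde O$ hides powers of $\log n$.

### 2.1 Smooth Target Parameters

**Definition 1.** A map $\psi:\mathcal D\to\mathbb R$ is *smooth* if it is infinitely Fréchet differentiable in the supremum norm and, for every $j\ge1$, there is a constant $M_j$ such that
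$$|D^j\psi(q)[v_1,\dots,v_j]|\le M_j\|v_1\|_2\prod_{i=2}^j\|v_i\|_\infty \tag{1}$$
for all $q\in\mathcal D$ and all bounded mean-zero directions $v_i$.

The case $j=1$ gives an influence function $\phi_q\in L^2$, with $D\psi(q)[v]=\langle\phi_q,v\rangle$ and $\int\phi_q q=0$. An estimator is *efficient* if
$$\hat\psi-\psi(p)=\mathbb P_n\phi_p+o_P(n^{-1/2}).$$

Continuous polynomials on $L^2$ are smooth. So is any target built from $q$ and fixed bounded functions by integrating out coordinates, fixing discrete coordinates, and applying pointwise functions that are smooth near the closure of the range of their arguments. Indeed, by the chain rule these operations preserve the function-valued form of (1), together with its analogue in the supremum norm. The class thus contains entropy, mutual information and the longitudinal g-formula. Under positivity, it contains the treatment effects, risk ratios and odds ratios considered by Cho et al.

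### 2.2 Procedures without Influence Functions

All procedures are measurable and may be randomized. They may know $s$, but the same procedure must serve every target.

**Definition 2.** A *$J$-evaluation procedure* sees the sample and successively chooses $q_1,\dots,q_J\in\mathcal D$. It receives the exact value $\psi(q_j)$ before choosing $q_{j+1}$. It then returns any function of what it has seen.

**Definition 3.** A *mixture rule* uses the sample to choose a finite signed Borel measure $\Lambda$ on $\mathcal D\subset L^2$, and returns $\Lambda\psi$ for every target. It has:

- *one positive weight* if it also designates $q_*\in\mathcal D$ with $\Lambda\le0$ off $q_*$;
- *one negative weight* if it designates $q_*\in\mathcal D$ with $\Lambda\ge0$ off $q_*$;
- *bounded total variation* if $|\Lambda|(\mathcal D)\le C$ for all $n$.

Provided their fits lie in $\mathcal D$, single plug-ins, posterior means and bagged plug-ins are nonnegative rules. The ordinary jackknife and the bootstrap correction $2\psi(\hat p)-E^*\psi(\hat p^*)$ have one positive weight. A one-step correction computed by small forward differences around $\hat p$ has one negative weight. An iterated bootstrap of fixed order has bounded total variation.

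The *exponent* of a class is the supremum of those $\rho\le1/2$ for which one of its procedures satisfies $\hat\psi-\psi(p)=O_P(n^{-\rho})$ for every $p\in\mathcal M_s$ and every smooth $\psi$.

### 2.3 Projection Preliminaries

For $k$ a power of $2^d$, divide $[0,1]^d$ into $k$ equal cubes. Let $\Pi_k$ be the orthogonal projection onto functions that, for each $z\in\mathcal Z$, are polynomials of degree at most $\lceil s\rceil$ on each cube. These projections are nested and uniformly bounded on $L^\infty$, and
$$b_k:=\Pi_kp-p\quad\text{satisfies}\quad\|b_k\|_\infty\le Ck^{-\alpha}.$$

The projection acts on measures through its kernel. The function $\Pi_k\delta_o$ is supported on the cell containing $o$, with supremum norm at most $Ck$ and $L^2$ norm at most $C\sqrt k$. For $Z=\Pi_k(\mathbb P_m-P)$,
$$E\langle f,Z\rangle^2\le \frac{C\|f\|_2^2}{m},\qquad (E\|Z\|_\infty^j)^{1/j}\le C_j\sqrt{\frac km}\,\log n. \tag{2}$$
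The first bound holds for every $k$. The second holds for $k\le m\le n$, by Bernstein's inequality for the $O(k)$ local coefficients.

## 3 Debiasing with Few Plug-ins

Set
$$k_0\asymp n^{1/(1+\alpha)},\qquad r=n^{-\alpha/(1+\alpha)},\qquad N\asymp n^2,\qquad h=n^{-7}.$$
Then $k_0^{-\alpha}\asymp k_0/n\asymp r$. Within each rule, $\mathbb P^1,\mathbb P^2,\dots$ are the empirical measures of disjoint folds of the largest possible common size $m$.

We interpret $\psi(q)$ as $\psi(q+1-\int q)$, which extends (1) to all bounded directions. If a requested density falls outside $\mathcal D$, it is replaced by the uniform density. This happens with probability tending to zero.

**Rule 1.** Return $\psi(\Pi_{k_0}\mathbb P_n)$.

**Rule 2.** With two folds, define
$$q(t)=\Pi_{k_0}\mathbb P^1+t\Big\{\Pi_N\mathbb P^2-\tfrac12\Pi_{k_0}(\mathbb P^1+\mathbb P^2)\Big\}.$$
Evaluate $\psi(q(t))$ at $t=0,h$, and extrapolate linearly to $t=1$. To first order in $t$, both the smoothing bias and the covariance of $q(t)$ are proportional to $1-t$. One extrapolation therefore removes both.

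**Rule 3.** This rule is needed only for $1/4<\alpha<1/3$. Use nine folds, and set
$$k_1\asymp n^{\frac{2-\alpha}{(1+\alpha)(1+2\alpha)}},\qquad \eta=\sqrt{k_0/k_1},\qquad \Pi=\Pi_{k_1}-\Pi_{k_0}.$$
For large $n$ we have $k_0\le k_1\le n^{14/15}$. Let $G=m^{-1/2}\sum_i\xi_ie_i$, where $(e_i)$ is an orthonormal basis of the range of $\Pi_{k_1}$ and the $\xi_i$ are standard Gaussians, independent of each other and of the sample. Put
$$U=\tfrac16\Pi_{k_0}(3\mathbb P^1+4\mathbb P^2+5\mathbb P^3-6\mathbb P^4),\qquad W=\tfrac{\sqrt{43}}6\Pi_{k_0}(\mathbb P^5-\mathbb P^6),$$
$$\hat\Sigma f=\int(\Pi\delta_o)\,(\Pi f)(o)\,d\mathbb P^9(o),$$
and
$$q(t)=U+\sqrt{1-2t}\,W+\eta\sqrt{1-t}\,G+t\,\Pi\mathbb P^7+t^2\Big\{(\Pi_N-\Pi_{k_1})\mathbb P^8-\frac{\hat\Sigma G}{2\eta}\Big\}. \tag{3}$$
Evaluate $\psi(q(t))$ at $t=-h,0,h$, and extrapolate quadratically to $t=1$.

The identity $3^3+4^3+5^3=6^3$ removes the third cumulant of $U$. The two Gaussian terms cancel the covariance of $t\Pi\mathbb P^7$, while only the smaller of them enters the base density $q(0)$.

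**Rule 4.** Hold out $o(n)$ observations to fit any pilot $a$ with $\|a-p\|_\infty=o_P(n^{-1/6})$. By (2), a projection estimator with $n/\log n$ observations and resolution of order $n^{1/(1+2\alpha)}$ qualifies. Split the remaining observations into two folds. With $k\asymp n/\log^3n$, put
$$x=\tfrac12\Pi_N(\mathbb P^1+\mathbb P^2)-a,\qquad y_1=\Pi_k\mathbb P^1-a,\qquad y_2=(2\Pi_N-\Pi_k)\mathbb P^2-a.$$
Return
$$\psi(a)+\frac{\psi(a+hy_1+hy_2+2h^2x)-\psi(a+hy_1)-\psi(a+hy_2)+\psi(a)}{2h^2}.$$

All four are mixture rules. Their numbers of positive and negative weights are $(1,0)$, $(1,1)$, $(2,1)$ and $(2,2)$.

### 3.1 Optimality of the Rules

**Theorem 1 (Attainability).** *Let $s>d/4$. For every $p\in\mathcal M_s$ and every smooth $\psi$:*

1. *For $J=1,2$, and for $J=3$ when $s<d/3$, Rule $J$ has error $\tilde O_P(n^{-\rho_J}+n^{-1/2})$.*
2. *Rule 1 is efficient if $s>d$, Rule 2 is efficient if $s>d/3$, and Rule 4 is efficient.*
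3. *For each $\gamma\in(0,1)$, a rule of bounded total variation, not depending on $p$ or $\psi$, has error $\tilde O_P(n^{-\alpha(1-\gamma)}+n^{-1/2})$.*

**Theorem 2 (Converse).** *Fix a procedure in any class of Table 1 whose entry $\rho_\star$ is less than $1/2$, and let $\rho'>\rho_\star$. There exist $p\in\mathcal M_s$, a continuous polynomial $\psi$ on $L^2$ of degree at most four, and sample sizes $n_i\to\infty$ such that*
$$P\big(|\hat\psi_{n_i}-\psi(p)|\le n_i^{-\rho'}\big)\longrightarrow0.$$

Together the theorems establish Table 1. In Theorem 2, neither $p$ nor $\psi$ depends on the sample size. Moreover, Rule 4 is efficient for that same pair, so the failure is caused by the restriction on evaluations.

The converse has three steps. First, we hide weak signals at many resolutions. A fitted density can correlate with such a signal only by carrying a large amount of noise.

Second, we show that the sign restrictions are incompatible with accuracy on a family of quartic polynomials. With one negative weight, the second moments of $\Lambda$ about $q_*$ form a positive semidefinite matrix. By Cauchy–Schwarz, an error of $q_*$ at one resolution then forces noise at another, and that noise is itself an error of $q_*$. The resulting inequality produces $\rho_3$.

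Third, under a Gaussian prior on the target, adaptive and nonlinear use of three evaluations reduces to the linear case.

**Remark 1.** Theorem 2 does not contradict the efficiency theorem of Cho et al., which assumes convergence to an interior fixed point $P_n^\infty$. That point satisfies $\mathbb P_nf=0$ for every $f$ in their kernel space with $P_n^\infty f=0$. The two measures are therefore proportional as functionals on that space. If the space is dense in $C(\mathcal O)$, then $P_n^\infty=\mathbb P_n$, so the assumption cannot hold in a model of densities. Rule 4 avoids this obstruction. Its signed average is the finely smoothed empirical measure $a+x$, although each of its four densities stays close to the pilot.

## 4 Conclusions and Practical Implications

An analyst can fit four distributions once and reuse them for any smooth targets. Two suffice when $s>d/3$. Below that threshold, no choice of learner or tuning makes the ordinary jackknife or forward-difference correction root-$n$ accurate for every smooth target.

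The step size $h$ was chosen for convenience. It requires evaluations accurate to $O(\log n)$ digits. The last row of Table 1 shows that some growth of the weights is unavoidable when $s<d/2$.

The results determine exponents, and do not decide efficiency exactly at the thresholds. They concern guarantees for all smooth targets under a common Hölder condition on the density. A particular target, such as the average treatment effect, may need fewer evaluations.

## Appendix A. Proof of Theorem 1

### A.1 Reduction to Polynomials

For Rules 1–3, write $a=q(0)$ and $f(t)=\psi(q(t))$, with a constant curve for Rule 1. Define
$$\mathsf E_Jf=\sum_{j<J}\frac{f^{(j)}(0)}{j!}.$$
For some $c>0$, with probability tending to one, $\|a-p\|_\infty\le n^{-c}$ and the first three derivatives of $q$ on $[-h,h]$ have supremum norm at most $Cn^2$. On this event all evaluation points lie in $\mathcal D$, and the first three derivatives of $f$ are $O(n^6)$. Thus Rule $J$ returns $\mathsf E_Jf+O_P(1/n)$.

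The quantity $\mathsf E_Jf$ involves only $\psi(a)$, $D\psi(a)$ and $D^2\psi(a)$. Replacing $\psi$ by its Taylor polynomial of degree $M$ at $p$ changes it by $O_P(n^{4-c(M-1)})$. We fix $M$ so that this is $O_P(1/n)$. In Sections A.2–A.4, $\psi$ denotes this polynomial. It is defined on all of $L^\infty$, so moments can be computed without truncation.

### A.2 Variance and Cumulant Bounds

For a multilinear form $T$, let $\|T\|$ be the least constant for which (1) holds whichever argument is measured in $L^2$.

**Lemma 1.** *Let $k\le m\asymp n$. Suppose that each of $Z_1,\dots,Z_j$ is either $\Pi_k(\mathbb P^i-P)$ for some fold $i$, or the Gaussian function $G$ at resolution $k$. Repetitions are allowed. Then*
$$\operatorname{Var}T[Z_1,\dots,Z_j]=\tilde O\big(\|T\|^2n^{-1}(k/n)^{j-1}\big).$$

Coarser projections are also covered, since they can be absorbed into $T$.

*Proof.* We first show that any $l$-linear form $T'$ satisfies
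$$E\,T'[\Pi_k\delta_O,\dots,\Pi_k\delta_O]^2\le C\|T'\|^2k^{2l-2}. \tag{4}$$
Choose a point $o_\nu$ in each cell, and put $\zeta_\nu=\Pi_k\delta_{o_\nu}$. These functions have disjoint supports. For $\sum_\nu c_\nu^2=1$ and independent random signs $\epsilon_{i\nu}$,
$$\sum_\nu c_\nu T'[\zeta_\nu,\dots,\zeta_\nu]
=E\,T'\Big[\sum_\nu c_\nu\Big(\prod_{i=2}^l\epsilon_{i\nu}\Big)\zeta_\nu,\ \sum_\nu\epsilon_{2\nu}\zeta_\nu,\dots,\sum_\nu\epsilon_{l\nu}\zeta_\nu\Big].$$
The right side is at most $C\|T'\|k^{l-1/2}$. By duality,
$$\frac1k\sum_\nu T'[\zeta_\nu,\dots,\zeta_\nu]^2\le C\|T'\|^2k^{2l-2}.$$
Averaging each $o_\nu$ uniformly over its cell and using $p\le K$ proves (4).

Now apply the Efron–Stein inequality, treating $G$ as one coordinate. For an observation $O_i$, subtract $\Pi_k\delta_{O_i}/m$ from each argument containing it. The resulting arguments are independent of $O_i$, and they still satisfy the second bound in (2). That bound also holds for $G$.

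The change in $T$ is a sum of terms in which $l\ge1$ arguments equal $\Pi_k\delta_{O_i}/m$. By (4), each has second moment
$$\tilde O\big(\|T\|^2m^{-2l}k^{2l-2}(k/n)^{j-l}\big).$$
Summing over observations gives $\tilde O(\|T\|^2n^{-1}(k/n)^{j+l-2})$, which is within the claimed bound. For $G$, the Gaussian Poincaré inequality gives $1/m$ times the expected squared $L^2$ norm of the gradient. This is also within the bound. ∎

To compute means, consider continuous polynomials of degree at most $M$ on $L^\infty$, normed by their supremum on the unit ball around $p$. The directional derivative operators $\partial_v$ on this space commute and satisfy $\|\partial_v\|\le C\|v\|_\infty$. Any product of $M+1$ of them vanishes, so the series below are finite. Translation by $v$ is $e^{\partial_v}$.

For a random function $Z$, define its cumulant operators by
$$\log Ee^{w\partial_Z}=\sum_jw^j\mathcal K_j(Z).$$
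They add over independent summands.

**Lemma 2.** *If $Z=\Pi_k(\mathbb P_m-P)$ with $k\le m\le n$, then $\|\mathcal K_j(Z)\|=\tilde O((k/m)^{j-1})$ for $j\ge2$.*

*Proof.* By additivity and homogeneity, $\mathcal K_j(Z)$ is $m^{1-j}$ times an operator that does not depend on $m$. It is therefore enough to consider $m=k$. In that case (2) shows that every moment operator $E\partial_Z^i$ has norm $\tilde O(1)$. Cumulants are fixed polynomials in these operators. ∎

Below, $\mathcal K_j$ refers to one fold at resolution $k_0$, so $\mathcal K_j=\tilde O(r^{j-1})$. We use the identity
$$Ef(t)=\big(Ee^{\partial_{q(t)-p}}\psi\big)(p).$$
Bounds on power series in $t$ are understood coefficientwise. Note that $N^{-\alpha}$ is polynomially smaller than $n^{-1/2}$.

### A.3 Rules 1 and 2

For Rule 1,
$$\log Ee^{\partial_{a-p}}=\partial_{b_{k_0}}+\sum_{j\ge2}\mathcal K_j=\tilde O(r),$$
so the bias is $\tilde O(r)$. Expand $\psi(a)$ around $\Pi_{k_0}p$. By Lemma 1, the centered terms of degree at least two are $o_P(n^{-1/2})$. The linear term is $\mathbb P_n\phi_p+o_P(n^{-1/2})$. This holds because $\Pi_{k_0}$ tends strongly to the identity on $L^2$, and the gradient of $\psi$ is continuous from $L^\infty$ to $L^2$. Hence
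$$\hat\psi-\psi(p)=\mathbb P_n\phi_p+\tilde O(r)+o_P(n^{-1/2}).$$

For Rule 2, let $Z_i=\Pi_{k_0}(\mathbb P^i-P)$ and $R=(\Pi_N-\Pi_{k_0})(\mathbb P^2-P)$. Then
$$q(t)-p=(1-t)b_{k_0}+tb_N+(1-t/2)Z_1+t(Z_2/2+R).$$
Modulo $t^2$, the last summand contributes no cumulants and $(1-t/2)^2\equiv1-t$. Therefore
$$\log Ee^{\partial_{q(t)-p}}\equiv(1-t)(\partial_{b_{k_0}}+\mathcal K_2)+\tilde O(r^2+N^{-\alpha}).$$
Since $\mathsf E_2(1-t)=0$, the bias is $\tilde O(r^2+N^{-\alpha})$.

The contribution $D\psi(a)[R]$ is centered given the first fold. Its conditional variance is at most
$$Cn^{-1}\|(I-\Pi_{k_0})\phi_a\|_2^2=o_P(1/n).$$
Expand the remaining terms in $Z_1,Z_2$. Those of degree at least two are negligible after centering, by Lemma 1. Those of degree one are
$$D\psi(\Pi_{k_0}p)\big[\tfrac12(Z_1+Z_2)\big]+D^2\psi(\Pi_{k_0}p)[Z_1,b_N-b_{k_0}].$$
The second is $O_P(rn^{-1/2})$ by (1) and (2). Thus
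$$\hat\psi-\psi(p)=\mathbb P_n\phi_p+\tilde O(r^2)+o_P(n^{-1/2}).$$
This proves all claims about Rules 1 and 2.

### A.4 Rule 3

**Bias.** Write $\zeta=\Pi\delta_O$. Modulo $t^3$, the contributions to $\log Ee^{\partial_{q(t)-p}}$ are as follows.

- The mean contributes $(1-t)\partial_{b_{k_0}}+t(1-t)\partial_{b_{k_1}}+t^2\partial_{b_N}$.
- The noise in $U+\sqrt{1-2t}\,W$ has second cumulant $\frac{43}{9}(1-t)\mathcal K_2$ and third cumulant zero. Its higher cumulants are $\tilde O(r^3)$.
- The noise in $t\Pi\mathbb P^7$ contributes $\frac{t^2}{2m}(E\partial_\zeta^2-\partial_{E\zeta}^2)$. The noise in fold 8 contributes nothing.
- Given fold 9, the Gaussian part has covariance $m^{-1}\{\eta^2(1-t)I-t^2\hat\Sigma\}$. Modulo $t^3$, its expected translation operator is affine in $\hat\Sigma$. Averaging over fold 9 therefore gives the contribution $(1-t)H-\frac{t^2}{2m}E\partial_\zeta^2$, where $H=\frac12\eta^2E\partial_G^2=\tilde O(r)$.

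The terms containing $E\partial_\zeta^2$ cancel. Set
$$A=\partial_{b_{k_0}}+\tfrac{43}9\mathcal K_2+H=\tilde O(r),\qquad B=\partial_{b_{k_1}}=O(k_1^{-\alpha}).$$
The sum of the contributions is
$$(1-t)(A+tB)+\tilde O(r^3+N^{-\alpha}+n^{-1}).$$
Direct expansion gives
$$\mathsf E_3e^{(1-t)(A+tB)}=I-AB+\tfrac12B^2+\tilde O(r^3).$$
Since $r^3\le n^{-3/5}$ and $k_1^{-\alpha}\le Cr$, the bias is $\tilde O(rk_1^{-\alpha})+o(n^{-1/2})$.

**Fluctuations.** We have
$$\mathsf E_3f=\psi(a)+D\psi(a)\big[q'(0)+\tfrac12q''(0)\big]+\tfrac12D^2\psi(a)[q'(0),q'(0)].$$
Folds 8 and 9 enter only linearly, through $q''(0)$. Replacing their empirical measures by $P$ preserves the mean. For fold 8 the change is $O_P(n^{-1/2})$, by (2). For fold 9 it is, up to sign,
$$\frac1{2\eta}(\mathbb P^9-P)\big[(\Pi\phi_a)(\Pi G)\big]=O_P(\eta^{-1}n^{-1/2}),$$
because $\|\Pi G\|_\infty=o_P(1)$.

The operator $E\hat\Sigma:v\mapsto\Pi(p\,\Pi v)$ is bounded on both $L^2$ and $L^\infty$. What remains is therefore a constant plus a bounded number of forms covered by Lemma 1, each of norm $O(1/\eta)$. Its standard deviation is $\tilde O(\eta^{-1}n^{-1/2})$.

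Finally, the choice of $k_1$ gives
$$rk_1^{-\alpha}\asymp\eta^{-1}n^{-1/2}\asymp n^{-\rho_3}.$$

### A.5 Rule 4 and Bounded Weights

The finite-difference bound of Section A.1 shows that Rule 4 returns
$$\psi(a)+D\psi(a)[x]+\tfrac12D^2\psi(a)[y_1,y_2]+O_P(1/n).$$
Condition on $a$ and put $v=p-a$. The means of $y_1$ and $y_2$ are $v+b_k$ and $v-b_k+2b_N$. Both means, and $y_1$ itself, have supremum norm $o_P(1)$.

By independence, (1) and (2), replacing first $y_2$ and then $y_1$ by its mean costs $o_P(n^{-1/2})$. By symmetry of the second derivative,
$$D^2\psi(a)[y_1,y_2]=D^2\psi(a)[v,v]-D^2\psi(a)[b_k,b_k]+o_P(n^{-1/2}).$$
The term in $b_k$ is $O(k^{-2\alpha})=o(n^{-1/2})$. Since $\Pi_N\phi_a\to\phi_p$ in $L^2$ in probability and only $o(n)$ observations were held out,
$$D\psi(a)[x]=D\psi(a)[v]+\mathbb P_n\phi_p+o_P(n^{-1/2}).$$
Taylor's remainder is $O(\|v\|_\infty^3)=o_P(n^{-1/2})$. Hence Rule 4 is efficient.

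For part 3, take $k\asymp n^{1-\gamma}$ and $M$ folds. Let $a_j$ be the projection estimator based on the first $j$ folds. If $M$ is large in terms of $\gamma$ and $\alpha$, then $\psi$ may again be replaced by its Taylor polynomial of degree $M$.

By the scaling in the proof of Lemma 2, $E\psi(a_j)$ is a polynomial in $1/j$ of degree less than $M$, with constant term $\psi(\Pi_kp)$. Lagrange extrapolation from $j=1,\dots,M$ to $1/j=0$ has fixed weights and bias $O(k^{-\alpha})$. Lemma 1 bounds its variance by $\tilde O(1/n)$. ∎

## Appendix B. Proof of Theorem 2

Fix $\rho$ with $\rho_\star<\rho<\min(\rho',1/2)$. The condition $\rho_\star<1/2$ implies $\alpha<1$. If $\rho_\star$ is $\rho_2$ or $\rho_3$, it implies $\alpha<1/3$, and then $\rho_1<\rho_2<\rho_3$.

### B.1 Hidden Signals and Test Polynomials

For a fixed integer $L$, to be chosen large, set
$$\varepsilon=n^{-\rho},\qquad\omega=n^{1/(2L)},\qquad\lambda=\log^2n,$$
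$$\tau_\ell=\omega^{-\ell},\qquad\kappa_\ell=\lfloor\tau_\ell^{-1/\alpha}/\log n\rfloor\qquad(1\le\ell\le L).$$
For large $n$, every $x\in[n^{-1/2},\omega^{-1}]$ has a level $\ell$ with
$$x\le\tau_\ell<\omega x,\qquad\kappa_\ell\ge\frac{(\omega x)^{-1/\alpha}}{2\log n}. \tag{5}$$

Fix an open cube $\mathcal C\subset[0,1]^d$ and $L$ disjoint subcubes. In subcube $\ell$, place $\kappa_\ell$ disjointly supported translates $e_{\ell i}$ of a smooth mean-zero bump, rescaled to width of order $\kappa_\ell^{-1/d}$ and unit $L^2$ norm. They do not depend on the discrete coordinate.

Let $\sigma_\ell\in\{-1,1\}^{\kappa_\ell}$ be independent uniform sign vectors, and put
$$\theta_\ell=\tau_\ell\kappa_\ell^{-1/2}\sigma_\ell,\qquad\vartheta=\sum_{\ell,i}\theta_{\ell i}e_{\ell i},\qquad p=p_0+\vartheta.$$
Here $p_0$ is any density with values in $[3/4,5/4]$ that equals $1$ on $\mathcal C\times\mathcal Z$. The Hölder norm of $\vartheta$, including its supremum norm, is at most $C\sum_\ell\tau_\ell\kappa_\ell^\alpha=o(1)$.

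For $q\in L^2$ let $u_\ell(q)=(\langle q,e_{\ell i}\rangle)_i$. Then $u_\ell(p)=\theta_\ell$ and $|\theta_\ell|=\tau_\ell$, while the uniform density has $u_\ell(1)=0$. Define
$$X_\ell(q)=\frac{\langle u_\ell(q)-\theta_\ell,\theta_\ell\rangle}{\tau_\ell},\qquad V_\ell(q)=|u_\ell(q)-\theta_\ell|^2.$$
The members of $\mathcal F=\{X_\ell,V_\ell:\ell\le L\}$ vanish at $p$ and are uniformly bounded on $\mathcal D$. Let $\mathcal T$ consist of:

- the constant $1$;
- the members of $\mathcal F$ and their pairwise products, including squares;
- all coordinates of $\kappa_\ell^{-1/2}(u_\ell-\theta_\ell)$, for $\ell\le L$.

Call a signed measure $\Lambda$ *accurate* if
$$\sum_{F\in\mathcal T}\{\Lambda F-F(p)\}^2\le\varepsilon^2.$$
For $F,F'\in\mathcal F$, accuracy implies
$$|\Lambda1-1|,\ |\Lambda F|,\ |\Lambda(FF')|\le\varepsilon,\qquad|\Lambda(u_\ell-\theta_\ell)|\le\varepsilon\sqrt{\kappa_\ell}. \tag{6}$$

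Call $(\Lambda,q_*)$ *incoherent* if, for every $\ell$,
$$\mu\langle u_\ell-u_\ell(q_0),\theta_\ell\rangle^2\le\frac{\lambda n\tau_\ell^4}{\kappa_\ell}\,\mu|u_\ell-u_\ell(q_0)|^2 \tag{7}$$
holds for each of the three choices
$$(\mu,q_0)=(|\Lambda|,1),\quad(\delta_{q_*},1),\quad(|\Lambda|,q_*).$$
The squares in (7) are inside the integrals. For a mixture rule without a designated point, take $q_*=1$.

### B.2 The Sign Obstruction

**Lemma 3.** *Consider one of the four restrictions on weights with entry $\rho_1,\rho_2,\rho_3$ or $\rho_b$, and suppose that this entry is less than $\rho$. For $L$ sufficiently large, and then for all sufficiently large $n$, no incoherent pair obeying the restriction is accurate.*

*Proof.* Suppose such a pair is accurate. For large $L$ and $n$, each use of (5) below is within its stated range. We omit the subscript once a level has been chosen.

*A bound for probability measures.* Let $\mu$ be a probability measure satisfying (7) with $q_0=1$. If $|\mu X_\ell|<\tau_\ell/2$, then $\mu\langle u_\ell,\theta_\ell\rangle>\tau_\ell^2/2$. Jensen's inequality and (7) then give $\kappa_\ell\le4\lambda n\,\mu|u_\ell|^2$. Thus at every level,
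$$|\mu X_\ell|\ge\tau_\ell/2\qquad\text{or}\qquad\kappa_\ell\le8\lambda n(\mu V_\ell+\tau_\ell^2). \tag{8}$$
Apply (5) with $x=r/\omega^2$. Since $r^{-1/\alpha}=nr$, we have $\kappa\ge nr\omega^{1/\alpha}/(2\log n)$. The second alternative in (8) then forces $\mu V\ge r$. In either case,
$$\max_{F\in\mathcal F}|\mu F|\ge\frac r{2\omega^2}. \tag{9}$$

*Nonnegative weights.* Apply (9) to $\Lambda/\Lambda1$. By (6), $r/(2\omega^2)\le2\varepsilon$. For large $L$ this contradicts $\rho>\rho_1$.

*Bounded total variation.* Apply (5) with $x=\omega\varepsilon$. By (6),
$$\Lambda\langle u,\theta\rangle=\tau\Lambda X+\tau^2\Lambda1\ge\tau^2/2.$$
Both $|\Lambda|(\mathcal D)$ and $|u|$ are bounded. Cauchy–Schwarz and (7) therefore give $\kappa\le C\lambda n$. By (5), $\rho\le\alpha+1/L+o(1)$, a contradiction.

For the two remaining cases, put
$$\Delta=\max_{F\in\mathcal F}|F(q_*)|,$$
and let $F_0$ attain the maximum. By (9) applied to $\delta_{q_*}$, we have $r/(2\omega^2)\le\Delta\le C$. In both cases $\rho>\rho_2$, so for large $L$,
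$$\Delta^2\ge\omega^2\varepsilon. \tag{10}$$
Define
$$Q(F,F')=\Lambda\big[(F-F(q_*))(F'-F'(q_*))\big].$$
The weight at $q_*$ does not contribute to $Q$. By (6),
$$Q(F,F')=F(q_*)F'(q_*)+O(\varepsilon)\qquad(F,F'\in\mathcal F). \tag{11}$$
In particular, $Q(F_0,F_0)=(1+o(1))\Delta^2>0$.

*One positive weight.* Here $Q(F_0,F_0)\le0$, a contradiction.

*One negative weight.* Here $Q$ is positive semidefinite. Apply (5) with $x=\omega\varepsilon/\Delta$. Then $\tau\Delta\ge\omega\varepsilon$, and $\tau\le\Delta$ by (10). We claim that
$$\kappa\le C\lambda^2n^2\varepsilon^2\Delta. \tag{12}$$

If $|X(q_*)|<\tau/2$, then (8) gives $\kappa\le16\lambda n\Delta$. This implies (12), because $n\varepsilon^2\ge1$.

Otherwise, (11) gives $|Q(X,F_0)|\ge\tau\Delta/3$. By Cauchy–Schwarz,
$$Q(X,X)\ge\frac{Q(X,F_0)^2}{Q(F_0,F_0)}\ge\frac{\tau^2}{18}.$$
Write $u_*=u(q_*)$. Since $X-X(q_*)=\langle u-u_*,\theta\rangle/\tau$ and $\Lambda=|\Lambda|$ off $q_*$, inequality (7) gives
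$$\frac{\kappa}{18\lambda n}\le\Lambda|u-u_*|^2.$$
On the other hand, (6) and $V(q_*)\le\Delta$ give
$$\begin{aligned}
\Lambda|u-u_*|^2&=\Lambda V-2\langle\Lambda(u-\theta),u_*-\theta\rangle+V(q_*)\Lambda1\\
&\le\varepsilon+2\varepsilon\sqrt{\kappa\Delta}+2\Delta.
\end{aligned}$$
As $\varepsilon\le\Delta$, either $\kappa\le C\lambda n\Delta$ or $\kappa\le C\lambda^2n^2\varepsilon^2\Delta$. This proves (12).

By (5), $\kappa\ge\{\Delta/(\omega^2\varepsilon)\}^{1/\alpha}/(2\log n)$. Combining this with (12) yields
$$\Delta^{1-\alpha}=\tilde O\big(\omega^2n^{2\alpha}\varepsilon^{1+2\alpha}\big).$$
Since $\Delta\ge r/(2\omega^2)$, comparison of powers of $n$ gives
$$(1+2\alpha)\rho\le2\alpha+\frac{\alpha(1-\alpha)}{1+\alpha}+\frac2L+o(1)=(1+2\alpha)\rho_3+\frac2L+o(1).$$
For large $L$ this contradicts $\rho>\rho_3$. ∎

### B.3 Evaluations Reveal Little about the Signals

Let $u^\beta$ range over all monomials of degree at most four in the coordinates of $(u_1,\dots,u_L)$. Their number $N_0$ is at most $n^C$. With independent standard Gaussian coefficients, independent also of the signs and the sample, define
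$$\psi=\sum_{F\in\mathcal T}\xi_FF+\frac1{N_0}\sum_\beta\xi'_\beta u^\beta. \tag{13}$$
The second sum prevents exact evaluations from revealing the signs.

The supremum of $|\psi|$ on the unit ball of $L^2$ has expectation at most a constant depending only on $L$. Indeed, the coordinate terms at level $\ell$ contribute at most twice the norm of a standard Gaussian vector in $\mathbb R^{\kappa_\ell}$, divided by $\sqrt{\kappa_\ell}$. The other $O(L^2)$ members of $\mathcal T$ are bounded, and each monomial is bounded by one.

**Lemma 4.** *The following statements hold with probability $1-O(1/\log n)$, uniformly in $p_0$ and the procedure.*

1. *For a mixture rule, its pair $(\Lambda,q_*)$ is incoherent.*
2. *For a procedure making at most three evaluations of (13), every pair $(\Lambda,q_*)$ supported on its evaluation points is incoherent.*

*Proof.* Let $\mathcal H$ consist of the sample, the procedure's random seed, and any answers it receives. We first show that the mutual information satisfies
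$$I(\sigma_\ell;\mathcal H)\le C(n\tau_\ell^2+\log n). \tag{14}$$

For the sample, condition on the other sign vectors, which can only increase the information because they are independent of $\sigma_\ell$. Compare $p$ with the density obtained by deleting level $\ell$. Their Kullback–Leibler divergence is at most $2\tau_\ell^2$. The sample therefore contributes at most $2n\tau_\ell^2$.

Let $c\in\mathbb R^{N_0}$ be the coefficient vector of $\psi$ in the monomial basis. Given $\sigma=(\sigma_\ell)_\ell$, it is a centered Gaussian vector, independent of the sample and seed. Its covariance satisfies
$$\Gamma_\sigma\succeq N_0^{-2}I,\qquad\operatorname{tr}\Gamma_\sigma\le n^C.$$
An evaluation is a linear measurement of $c$ in a direction determined by the past. By Gram–Schmidt, it is either redundant or equivalent to observing $\langle c,v\rangle$, where $v$ is a unit vector orthogonal to all previous measurement directions.

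Given $\sigma$ and the past, this observation is Gaussian with variance at least $N_0^{-2}$. Its unconditional second moment is at most $E|c|^2\le n^C$. The expected divergence of its conditional law from the fixed law $N(0,n^C)$ is therefore at most
$$\tfrac12\log(n^CN_0^2)+\tfrac12=O(\log n).$$
This bounds the conditional information that the answer carries about $\sigma$. The chain rule proves (14).

For any fixed positive semidefinite matrix $B$ of trace at most one, Jensen's inequality and the sub-Gaussian bound for random signs give
$$E\exp(\sigma_\ell^\top B\sigma_\ell/4)\le\sqrt2.$$
If $B$ is instead a function of $\mathcal H$, the variational inequality for relative entropy gives
$$E\,\sigma_\ell^\top B\sigma_\ell\le4I(\sigma_\ell;\mathcal H)+2\log2\le Cn\tau_\ell^2\log n,$$
where we used $n\tau_\ell^2\ge1$. By Markov's inequality, with probability $1-O(1/\log n)$,
$$\theta_\ell^\top B\theta_\ell\le\frac{\lambda n\tau_\ell^4}{3\kappa_\ell}. \tag{15}$$

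For part 1, apply (15) to the three second-moment matrices appearing in (7), each divided by its trace. A zero matrix needs no bound.

For part 2, let $B$ be one third of the orthogonal projection onto the span of the vectors $u_\ell(q_j)$. Every vector integrated in (7) lies in this span. Thus (15) implies (7) for all weights and all choices of $q_*$ among the evaluation points. A union bound over the $L$ levels completes the proof. ∎

### B.4 Completion of the Proof

Condition on $(\sigma,\mathcal H)$, and suppose that the event in Lemma 4 holds.

For a mixture rule, the error $\Lambda\psi-\psi(p)$ is Gaussian. By (13) and Lemma 3, its variance is at least
$$\sum_{F\in\mathcal T}\{\Lambda F-F(p)\}^2\ge\varepsilon^2.$$

For a $J$-evaluation procedure, the output is now fixed. Each query was determined by earlier information. By induction over the queries, the conditional law of $c$ is therefore its Gaussian law conditioned on the observed linear measurements, with the evaluation points held fixed. It follows that $\psi(p)$ is Gaussian, with variance equal to that of the best linear prediction error. This variance is at least
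$$\inf_\Lambda\sum_{F\in\mathcal T}\{\Lambda F-F(p)\}^2, \tag{16}$$
where $\Lambda$ ranges over signed measures on those $J$ points.

An accurate measure on one point is nonnegative. A measure on two points is nonnegative or has at most one positive weight. A measure on three points has at most one positive weight or at most one negative weight. Lemma 3 and the ordering of $\rho_1,\rho_2,\rho_3$ therefore show that (16) is at least $\varepsilon^2$.

In every case, outside an event of probability $O(1/\log n)$, the error is conditionally Gaussian with standard deviation at least $n^{-\rho}$.

It remains to make the density and the target independent of $n$. Choose disjoint cubes $\mathcal C_1,\mathcal C_2,\dots$. On $\mathcal C_i$, perform the construction independently at a sample size $n_i$, obtaining $\vartheta_i$ and $\psi_i$. Take $n_i$ increasing and large enough that $\vartheta_i$ has Hölder norm at most $2^{-i-2}$. Define
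$$p=1+\sum_i\vartheta_i,\qquad\psi=\sum_i2^{-i}\psi_i.$$
Then $p\in\mathcal M_s$. By the norm bound following (13), $\psi$ is almost surely a continuous polynomial on $L^2$ of degree at most four.

At sample size $n_i$, condition on all stages other than $i$. They supply an admissible background density $p_0$ and add a fixed polynomial to $2^{-i}\psi_i$. Evaluating $\psi$ is then equivalent to evaluating $\psi_i$, and the added polynomial only shifts the conditional mean of the error. A Gaussian variable with standard deviation $v$ falls in an interval of length $2t$ with probability at most $t/v$, whatever its mean. Hence, averaging over the random pair $(p,\psi)$,
$$E\Big[P\big(|\hat\psi_{n_i}-\psi(p)|\le n_i^{-\rho'}\,\big|\,p,\psi\big)\Big]\le\frac C{\log n_i}+2^in_i^{\rho-\rho'}.$$
Choose each $n_i$ so large that the right side is at most $2^{-i}$. By Tonelli's theorem, the conditional probabilities are summable for almost every pair $(p,\psi)$. Any such pair proves Theorem 2. ∎
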